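# The Plane-Wave Transmission Problem Without Phase

Claude

*Autonomous unpublished manuscript*

## Abstract

The plane-wave transmission problem asks for the slowness inside a ball, given plane waves of unknown waveform that have crossed it. We solve it by a convex program that uses only the energy flux through the boundary, with no arrival times or phases. The dimension is at least two. The medium is smooth, lossless, of constant density, and homogeneous near and outside the boundary, and plane waves are assumed to form no caustics in the closed ball. The waves arrive from all directions with known energy, and the whole boundary is instrumented. The program comes from the differential semblance objective of the unobserved interior field, which conservation and equipartition of energy move to the boundary. It is convex for all data. Its solution differs from the true slowness, in the $L^2$ norm, by at most a constant times the sum of the noise level and the squared wavelength. The constant does not depend on the waveforms, and a single high frequency is enough.

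## 0 Introduction

This paper treats a nonlinear inverse problem for the wave equation in $d\ge2$ dimensions, which we call the "(plane-wave) transmission problem." An acoustic medium has unknown slowness $n_*(x)$, equal to 1 outside a compact subset of the unit ball $B$. For each direction $\theta$, a plane wave $u_\theta(t-\theta\cdot x)$ of unit energy and otherwise unknown waveform is sent through it. The pressure $p$ and particle velocity $q$ obey

$$n_*^2\,\partial_tp+\nabla\cdot q=0,\qquad \partial_tq+\nabla p=0 .$$

The *data* are $p$ and the normal component of $q$ on $\partial B$. The *goal* is to estimate $n_*$.

The plane-wave detection problem of Symes [1993] is a model for problems of this kind, with one unknown slope in place of the function $n_*$. Symes asks that an estimator be

- (i) exact on noise-free data;
- (ii) stable, with error proportional to the mean-square size of the noise;
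- (iii) computable by local optimization, with no global search.

He shows that least-squares fitting of the recorded signals fails these tests, and that *differential semblance* passes them when the waveform is oscillatory enough. The question behind his model is whether the same can be done when the unknown is a velocity field and the rays bend.

We give an estimator for the transmission problem which has properties (ii) and (iii), and has property (i) up to an error of the order of the squared wavelength. It retains one number from each receiver for each incident wave, namely the *energy flux*

$$F_\theta(x)=\int p\,(q\cdot x)\,dt,\qquad x\in\partial B .$$

Let $\mu$ be the distribution of incident directions, and let $M$ be a known upper bound for $n_*$. The estimator solves

$$\min_{n,v}\ \ \frac1d\int_Bn^d\,dx-\int d\mu(\theta)\int_{\partial B}F_\theta\,v_\theta\,dS
\qquad\text{subject to}\quad |\nabla v_\theta|\le n\le M, \tag{0.1}$$

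with each $v_\theta$ normalized to have mean zero. Here $n$ is a trial slowness and $v_\theta$ is a trial travel time. Each wave has its own travel time, and the waves are coupled only through $n$. The program is convex whatever the data may be.

Our geometric hypothesis is that the rays of a plane wave do not cross or focus in a neighborhood of $\bar B$. It is stated precisely as (C) in Section 1. It does not involve the frequency, so the medium may shift the waves by arbitrarily many periods.

The first main result (Section 1) is that, for smooth media satisfying (C), the flux agrees with its ray-theoretic limit to second order in the wavelength. The second (Section 2) is that the ray-theoretic flux determines the medium, Lipschitz stably, as the solution of (0.1). Together they give, for uniformly distributed directions,

$$\|n-n_*\|_{L^2(B)}\le C\,(e+\lambda^2). \tag{0.2}$$

Here $e$ is the $L^2$ error in the recorded signals, and $\lambda=\sup_\theta\|u_\theta\|_{H^{-1}}$ measures the wavelength. The constant depends only on $n_*$ and $M$. No starting model is needed, and $e$ need not be small. With finitely many directions a quadrature error is added. The travel times are recovered with the same accuracy, although none was measured.

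Symes observed in his experiments that incoherent noise had much less effect than his error bound allowed. For (0.1) this can be proved: uncorrelated flux errors of any fixed size have a vanishing effect as the array becomes dense (Corollary 2.6).

Global guarantees for differential semblance and related extensions are known for layered media in the high-frequency limit (Symes [1999]) and for homogeneous media (Symes [2021], Symes, Chen and Minkoff [2022]). Carleman weights give convex functionals for partially discretized versions of multidimensional problems (Klibanov, Li, Romanov and Yang [2024], Klibanov, Li, Niu and Romanov [2026]). All of these use time-resolved data or travel times.

For data without phase, Klibanov and Romanov [2016] extract travel times from interference over a band of frequencies. Novikov [2015] recovers the phase from the intensity of the total field at large distances. Ilmavirta and Waters [2015] use Gaussian beam sources, and Chen, Ding, Li and Zepeda-Núñez [2023] use beam data resolved in both position and direction. That focusing carries information about refraction is familiar in linearized and paraxial settings (Teague [1983], Woodhouse and Wong [1986], Bronnikov [2002]). We know of no earlier proof that energy flux determines a refracting medium in the nonlinear, multidimensional setting, or that it does so stably and through a convex program.

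Several ingredients are borrowed. Liouville's theorem and the minimizing property of rays are combined in the conformal rigidity theorems for travel times of Mukhometov [1977], Croke [1991], and Croke and Dairbekov [2004]. Berryman [1989] used the convexity that Fermat's principle gives to travel time constraints. Programs of the type (0.1) are dual to continuous traffic equilibrium problems (Carlier, Jimenez and Santambrogio [2008], Benmansour, Carlier, Peyré and Santambrogio [2010]). In that language, the new point is that the measured flux is a traffic demand whose equilibrium is the true medium.

We do not treat attenuation or partial aperture. For media with caustics we prove only a bound on the bias, and only for ray-theoretic data (Theorem 2.8). No numerical experiments are reported.

Throughout, $B_r$ is the open ball of radius $r$, and $d\theta$ is the uniform probability measure on the unit sphere $S$. The letter $C$ denotes constants independent of frequency, direction, waveform and noise.

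## 1 Energy Flux of Plane Waves

In this section we state the problem precisely and compute the flux at high frequency. We assume that $n_*\in C^\infty(\mathbb R^d)$ is positive, and that $n_*=1$ for $|x|\ge r_0$, where $r_0<1$.

For $\omega>0$ let $\psi=\psi(\theta,\omega,x)$ be the solution of

$$\Delta\psi+\omega^2n_*^2\psi=0,\qquad \psi-e^{i\omega\theta\cdot x}\ \text{outgoing}.$$

For negative $\omega$ take the complex conjugate. Let the waveforms be real and measurable in $\theta$, with $\|u_\theta\|_{L^2(\mathbb R)}=1$, and write $u_\theta(t)=(2\pi)^{-1/2}\int\hat u_\theta\, e^{-i\omega t}d\omega$. Then $p$ and $q$ have Fourier transforms $\hat u_\theta\psi$ and $\hat u_\theta\nabla\psi/(i\omega)$. By Parseval's identity the noise-free flux is

$$F^{\rm true}_\theta=\int|\hat u_\theta(\omega)|^2F^\omega_\theta\,d\omega,
\qquad F_\theta^\omega(x)=\frac1\omega\operatorname{Im}\big(\bar\psi\;x\cdot\nabla\psi\big). \tag{1.1}$$

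We measure oscillation by

$$\lambda^2=\sup_\theta\int\frac{|\hat u_\theta(\omega)|^2}{1+\omega^2}\,d\omega .$$

The *rays* of the wave with direction $\theta$ are the solutions $(X,\Xi)(s)$ of

$$\dot X=\Xi,\qquad \dot\Xi=\tfrac12\nabla(n_*^2)(X),\qquad
(X,\Xi)=(y+s\theta,\theta)\ \text{ for } s\le-1,$$

where $y\in\theta^\perp$. They lie in the surface $\Sigma=\{|\xi|=n_*(x)\}$. The medium is *nontrapping* if every solution of these differential equations in $\Sigma$ escapes to infinity in both directions. Our hypothesis is the following.

**(C)** *There is $R>1$ such that, for every $\theta$, the map $(y,s)\mapsto X$ is a diffeomorphism of $X^{-1}(B_R)$ onto $B_R$.*

It holds, for example, whenever $n_*$ is close enough to 1 in $C^2$. Under (C), define the travel time and amplitude on $B_R$ by

$$\tau_\theta(X(s))=s+\int_{-\infty}^s\big(n_*^2(X)-1\big)\,ds',\qquad
a_\theta(X)=\Big|\det\frac{\partial X}{\partial(y,s)}\Big|^{-1/2}.$$

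Both are smooth in $(\theta,x)$, and $a_\theta>0$. The method of characteristics gives

$$\nabla\tau_\theta=\Xi,\qquad|\nabla\tau_\theta|=n_*,\qquad\nabla\cdot(a_\theta^2\nabla\tau_\theta)=0. \tag{1.2}$$

The *ray-theoretic flux* is

$$F^*_\theta=a_\theta^2\;x\cdot\nabla\tau_\theta\qquad\text{on }\partial B .$$

Each amplitude depends on the medium in a complicated, nonlocal way. The mean of their squares does not. This is a form of Santaló's formula, and we refer to it as *equipartition*.

**Lemma 1.1** *(a) If the medium is nontrapping, then for $f\in C(\bar B)$*

$$\int_S d\theta\iint_{X\in B}f(X)\,ds\,dy=\int_Bf\,n_*^{d-2}\,dx .$$

*(b) If (C) holds, then the medium is nontrapping, and*

$$\int_Sa_\theta(x)^2\,d\theta=n_*(x)^{d-2},\qquad x\in\bar B .$$

*Proof.* The Hamiltonian flow of $\frac12(|\xi|^2-n_*^2)$ preserves the Liouville measure on $\Sigma$. Up to a constant factor, this measure is $n_*^{d-2}dx$ times the uniform probability measure in $\xi/|\xi|$.

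The map $\Phi:(\theta,y,s)\mapsto(X,\Xi)$ is injective and turns translation in $s$ into the flow. For $s<-1$ it is $(y+s\theta,\theta)$, which carries $d\theta\,dy\,ds$ to the Liouville measure. Hence $\Phi$ is a measure-preserving diffeomorphism onto an open subset of $\Sigma$. That subset consists of the points which escape in backward time, and in a nontrapping medium it is all of $\Sigma$. This proves (a).

Now assume (C) and fix $x\in\bar B$. The range of $\Phi$ meets the sphere $\{|\xi|=n_*(x)\}$ in the set $\{\nabla\tau_\theta(x):\theta\in S\}$. This set is relatively open, and it is also compact. Since $d\ge2$, it is the whole sphere. So every orbit over $\bar B$ is a ray.

Along a ray, $\tau_\theta$ increases at the rate $n_*^2$, and $\tau_\theta$ is bounded on $\bar B$. The ray therefore leaves $\bar B$, after which it is straight and does not return. Thus the medium is nontrapping. The change of variables $ds\,dy=a_\theta^2\,dx$ in (a) gives the last formula. q.e.d.

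We shall use two published facts. Let $G_\omega$ be the outgoing solution of $(\Delta+\omega^2)G_\omega=-\delta$.

- For every $\omega>0$ the Lippmann–Schwinger equation $\psi=e^{i\omega\theta\cdot x}+\omega^2G_\omega*\big((n_*^2-1)\psi\big)$ is equivalent to the scattering problem, and its operator is invertible on $C(\bar B)$ (Colton and Kress [2013], Ch. 8; the argument is the same in every dimension).
- If the medium is nontrapping, then there are $C$ and $\omega_1$ with the following property. For $\omega\ge\omega_1$ and $h\in L^2$ supported in $B_R$, the outgoing solution of $(\Delta+\omega^2n_*^2)w=h$ satisfies
$$\|w\|_{L^2(B_R)}\le C\omega^{-1}\|h\|_{L^2} \tag{1.3}$$
(Vainberg [1989]; Galkowski, Spence and Wunsch [2020]).

**Theorem 1.2** *Assume (C). For all $\theta\in S$ and $\omega>0$,*

$$|\psi|+\omega^{-1}|\nabla\psi|\le C\ \text{ on }\bar B,\qquad
|F^\omega_\theta-F^*_\theta|\le\frac{C}{1+\omega^2}\ \text{ on }\partial B .$$

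*In particular $|F^{\rm true}_\theta-F_\theta^*|\le C\lambda^2$.*

*Proof.* Consider first $0<\omega\le\omega_1$. The norms of $G_\omega$ and $\nabla G_\omega$ in $L^1(B_2)$ are $O(1+|\log\omega|)$. The Lippmann–Schwinger operator depends continuously on $\omega$ and tends to the identity as $\omega\to0$, so its inverse is uniformly bounded. Thus $\psi=O(1)$, and differentiating the equation gives $\nabla\psi=O(\omega)$. Both assertions follow in this range.

For large $\omega$ we use geometrical optics. Caustics may form beyond $B_R$, so the expansion has to be cut off. Let $U_\theta$ be the open set of $x$ for which the half-line $\{x-s\theta:s\ge0\}$ misses $\bar B_{r_0}$. On $U_\theta\cap B_R$ we have $\tau_\theta=\theta\cdot x$ and $a_\theta=1$, and we use these formulas on all of $U_\theta$.

Put $A_0=a_\theta$. For $k\ge1$ solve

$$2\nabla\tau_\theta\cdot\nabla A_k+(\Delta\tau_\theta)A_k=-\Delta A_{k-1}$$

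along the rays, with $A_k=0$ on $U_\theta$. The $A_k$ are real and smooth in $(\theta,x)\in S\times B_R$. For an integer $N$ to be chosen, set

$$W=e^{i\omega\tau_\theta}\sum_{k=0}^N(i\omega)^{-k}A_k,
\qquad\text{so that}\qquad
(\Delta+\omega^2n_*^2)W=(i\omega)^{-N}e^{i\omega\tau_\theta}\Delta A_N .$$

The function $b=W-e^{i\omega\theta\cdot x}$ vanishes on $U_\theta$. Choose $\chi\in C_0^\infty(B_R)$ equal to 1 near $\bar B$, and put

$$g=2\nabla\chi\cdot\nabla b+b\,\Delta\chi,\qquad f=G_\omega*g .$$

We claim that $f$ and all its derivatives are $O(\omega^{-\infty})$ on $\bar B$, uniformly in $\theta$. Suppose $x'\in\operatorname{supp}\nabla\chi$ and $x'\notin U_\theta$. Then the ray through $x'$ has already met $\bar B_{r_0}$, and so has the straight line through $x'$ with direction $\theta$. Hence

$$x'\cdot\nabla\tau_\theta(x')>0,\qquad x'\cdot\theta>0 .$$

These pairs $(\theta,x')$ form a compact set, off which $g$ vanishes. Multiply $g$ by a smooth cutoff that equals 1 on this set and is supported where both inequalities hold and $1<|x'|<R$. This writes $g$ as a sum of two terms $e^{i\omega\phi}c$, with $\phi=\tau_\theta$ and $\phi=\theta\cdot x'$. In each term $x'\cdot\nabla\phi>0$ on the support of $c$, and all derivatives of $c$ grow at most polynomially in $\omega$.

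Away from the diagonal, $G_\omega(x-x')$ is $e^{i\omega|x-x'|}$ times a factor with the same kind of bounds. For $|x|\le1<|x'|$,

$$x'\cdot\nabla_{x'}\big(|x-x'|+\phi(x')\big)=\frac{|x'|^2-x\cdot x'}{|x-x'|}+x'\cdot\nabla\phi>0 .$$

The phase has no stationary point, and repeated integration by parts proves the claim.

Now let $\tilde\psi=e^{i\omega\theta\cdot x}+\chi b+f$. Then $\tilde\psi-\psi$ is outgoing, and

$$(\Delta+\omega^2n_*^2)(\tilde\psi-\psi)=(i\omega)^{-N}\chi e^{i\omega\tau_\theta}\Delta A_N+\omega^2(n_*^2-1)f .$$

The right side is supported in $B_R$ and is $O(\omega^{k-N})$ in $H^k$. By Lemma 1.1(b) we may apply (1.3). Interior elliptic regularity then gives $\|\tilde\psi-\psi\|_{H^k(B)}=O(\omega^{2k-N})$. Take $k>1+d/2$ and $N=2k+2$. Since $\tilde\psi=W+f$ on $\bar B$, we obtain

$$\|\psi-W\|_{C^1(\bar B)}=O(\omega^{-2}).$$

This proves the first bound.

Finally write $W=e^{i\omega\tau_\theta}A$. Then $A=a_\theta-i\omega^{-1}A_1+O(\omega^{-2})$ in $C^1$, with $a_\theta$ and $A_1$ real. Therefore

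$$\frac1\omega\operatorname{Im}(\bar W\nabla W)=|A|^2\nabla\tau_\theta+\frac1\omega\operatorname{Im}(\bar A\nabla A)=a_\theta^2\nabla\tau_\theta+O(\omega^{-2}).$$

This proves the second bound. The last assertion follows from (1.1). q.e.d.

## 2 Convex Differential Semblance Optimization

We first explain where (0.1) comes from. We then prove its convexity and stability properties, and close with incoherent noise, discretization and caustics.

Symes [1993] motivates his objective by a two-step method due to Hua Song. That method reduces the detection problem with data $z$ to minimizing $\|\partial_xz-s\,\partial_tz\|^2$ over the slope $s$. For a curved wave with trial travel time $v$, the corresponding residual is

$$\nabla p+\nabla v\,\partial_tp=-\partial_t(q-p\nabla v).$$

If receivers filled the ball, one would therefore minimize the mean square of $q-p\nabla v$. The interior field is not observed, but it turns out that it is hardly needed.

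The vector field $\int pq\,dt$ is divergence free, by conservation of energy. Suppose $|\nabla v_\theta|=n$ for every $\theta$. Expanding the square and integrating by parts gives, exactly,

$$\frac12\int d\mu\int_B\!\int|q-p\nabla v_\theta|^2dt\,dx
=\text{const.}+\frac12\int_Bn^2\Big(\int d\mu\int p^2dt\Big)dx-\int d\mu\int_{\partial B}F_\theta^{\rm true}\,v_\theta\,dS .$$

For uniform $\mu$, equipartition says that the quantity in parentheses is $n_*^{d-2}$ at high frequency. When $d=2$ it is thus a known constant, and the interior objective can be evaluated from boundary data. When $d>2$ we replace $\frac12n^2n_*^{d-2}$ by $n^d/d$, which has the same derivative at $n=n_*$. Lastly we relax $|\nabla v_\theta|=n$ to an inequality. The result is (0.1). The proofs below do not depend on this derivation.

Let $\mu$ be any probability measure on $S$, and let $M>0$. Define the model space

$$\mathcal A=\Big\{(n,v)\in L^2(B)\times L^2\big(\mu;H^1(B)\big):\ |\nabla v_\theta|\le n\le M\ \text{a.e.},\ \ \int_Bv_\theta\,dx=0\Big\}.$$

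For $(n,v)\in\mathcal A$, almost every $v_\theta$ is $M$-Lipschitz, and so $|v_\theta|\le2M$. For $F\in L^1(\mu\times dS)$, with norm $\|F\|_1$, set

$$\langle F,v\rangle=\int d\mu\int_{\partial B}F_\theta v_\theta\,dS,\qquad
J[n,v;F]=\frac1d\int_Bn^d\,dx-\langle F,v\rangle .$$

The first theorem makes no assumption on the origin of the data.

**Theorem 2.1** *For every $F\in L^1$, the functional $J[\,\cdot\,;F]$ is convex on the convex set $\mathcal A$ and attains its minimum. Every local minimizer is global. All minimizers have the same slowness $n[F]$, and*

$$\int_B\big|n[F_1]-n[F_2]\big|^d\,dx\le4M\|F_1-F_2\|_1 .$$

*Proof.* Convexity is clear, and it implies that local minimizers are global. The set $\mathcal A$ is closed and bounded in a Hilbert space. By the trace theorem and dominated convergence, $J$ is continuous on $\mathcal A$. Hence $J$ is weakly lower semicontinuous there and attains its minimum.

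Let $(n_j,v_j)$ be a minimizer for $F_j$, $j=1,2$. Differentiating along the segment between the two pairs gives

$$\int_Bn_1^{d-1}(n_2-n_1)\,dx\ge\langle F_1,v_2-v_1\rangle,$$

and the same inequality with the indices exchanged. Adding them,

$$\int_B|n_1-n_2|^d\le\int_B(n_1^{d-1}-n_2^{d-1})(n_1-n_2)\le\langle F_1-F_2,v_1-v_2\rangle\le4M\|F_1-F_2\|_1 .$$

The case $F_1=F_2$ gives uniqueness. q.e.d.

From here through Corollary 2.7 we assume (C) and $M\ge\max n_*$. Let $\tau^\circ_\theta$ be $\tau_\theta$ minus its mean over $B$, so that $(n_*,\tau^\circ)\in\mathcal A$. Put

$$a_{\min}=\min_{S\times\bar B}a_\theta(x),\qquad
\rho=\int a_\theta^2\,d\mu,\qquad
\eta=\max_{\bar B}\big|\rho-n_*^{d-2}\big| .$$

By Lemma 1.1, $\eta=0$ when $\mu$ is uniform. Otherwise $\eta$ is a quadrature error for a smooth function of $\theta$. If $\mu$ is a positive quadrature rule exact for polynomials of degree $k$, then $\eta=O(k^{-j})$ for every $j$, by polynomial approximation on the sphere.

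We measure the error of a model by

$$\mathcal E[n,v]^2=\|n-n_*\|_{L^2(B)}^2+\int\|\nabla v_\theta-\nabla\tau_\theta\|^2_{L^2(B)}\,d\mu .$$

The next result describes the objective on all of $\mathcal A$, not only near the solution.

**Theorem 2.2** *For every $(n,v)\in\mathcal A$,*

$$\begin{aligned}
J[n,v;F^*]-J[n_*,\tau^\circ;F^*]
={}&\int_B\Big(\frac{n^d-n_*^d}{d}-\rho\,\frac{n^2-n_*^2}{2}\Big)dx\\
&+\frac12\int d\mu\int_Ba_\theta^2\Big(|\nabla v_\theta-\nabla\tau_\theta|^2+n^2-|\nabla v_\theta|^2\Big)dx .
\end{aligned}\tag{2.1}$$

*Consequently*

$$J[n,v;F^*]-J[n_*,\tau^\circ;F^*]\ \ge\ \frac{a_{\min}^2}{4}\,\mathcal E[n,v]^2-\eta M|B|^{1/2}\,\mathcal E[n,v]. \tag{2.2}$$

*In particular, when $\mu$ is uniform, $(n_*,\tau^\circ)$ is the unique minimizer of $J[\,\cdot\,;F^*]$.*

*Proof.* By (1.2) and the divergence theorem,

$$\langle F^*,v\rangle=\int d\mu\int_Ba_\theta^2\,\nabla\tau_\theta\cdot\nabla v_\theta\,dx,\qquad
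\langle F^*,\tau^\circ\rangle=\int_B\rho\,n_*^2\,dx .$$

Write

$$Q=|\nabla v_\theta-\nabla\tau_\theta|^2+n^2-|\nabla v_\theta|^2=n^2+n_*^2-2\nabla\tau_\theta\cdot\nabla v_\theta .$$

Substituting $\nabla\tau_\theta\cdot\nabla v_\theta=\frac12(n^2+n_*^2-Q)$ gives (2.1).

Since $|\nabla v_\theta|\le n$, the first expression for $Q$ shows that $Q\ge|\nabla v_\theta-\nabla\tau_\theta|^2$. The second shows that $Q\ge(n-n_*)^2$. So the second term on the right of (2.1) is at least $\frac14a_{\min}^2\mathcal E^2$.

The function $r\mapsto r^{d/2}$ is convex for $r\ge0$, whence

$$\frac{n^d-n_*^d}{d}\ge n_*^{d-2}\,\frac{n^2-n_*^2}{2}.$$

The first integrand in (2.1) is therefore at least $-\eta M|n-n_*|$. The Cauchy–Schwarz inequality gives (2.2). q.e.d.

For data perturbations we use the weak norm

$$\|G\|_{-1/2}^2=\int\|G_\theta\|^2_{H^{-1/2}(\partial B)}\,d\mu .$$

**Theorem 2.3** *Let $F=F^*+G_1+G_2$, where $G_1,G_2\in L^1$ and $\|G_1\|_{-1/2}<\infty$. Suppose that $(n,v)\in\mathcal A$ and $\delta\ge0$ satisfy*

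$$J[n,v;F]\le J[n_*,\tau^\circ;F]+\delta^2 .$$

*Then*

$$\mathcal E[n,v]\le C\Big(\|G_1\|_{-1/2}+\|G_2\|_1^{1/2}+\eta+\delta\Big),$$

*where $C$ depends only on $d$, $M$ and $a_{\min}$.*

*Remark.* A minimizer satisfies the hypothesis with $\delta=0$, and so does any model that scores as well as the true one. The two terms $G_1$ and $G_2$ will receive the parts of the flux error that are linear and quadratic in the noise.

*Proof.* The left side of (2.2) equals

$$J[n,v;F]-J[n_*,\tau^\circ;F]+\langle G_1+G_2,\,v-\tau^\circ\rangle .$$

Each $v_\theta-\tau_\theta^\circ$ has mean zero. The trace theorem and Poincaré's inequality therefore give

$$|\langle G_1,v-\tau^\circ\rangle|\le C_d\|G_1\|_{-1/2}\,\mathcal E .$$

Also $|\langle G_2,v-\tau^\circ\rangle|\le4M\|G_2\|_1$. Hence

$$\frac{a_{\min}^2}{4}\mathcal E^2\le\Big(C_d\|G_1\|_{-1/2}+\eta M|B|^{1/2}\Big)\mathcal E+4M\|G_2\|_1+\delta^2,$$

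and the conclusion follows. q.e.d.

**Corollary 2.4** *Let $\mu$ be uniform. Let $n_1,n_2\le M$ be two media as in Section 1 that satisfy (C), with ray-theoretic fluxes $F_1^*,F_2^*$. Then*

$$\|n_1-n_2\|_{L^2(B)}\le C\|F_1^*-F_2^*\|_{-1/2},$$

*where $C$ depends only on $d$, $M$ and the minimum amplitude in the first medium. In particular, the ray-theoretic flux determines the medium.*

*Proof.* By Theorem 2.2, the second medium and its travel times minimize $J[\,\cdot\,;F_2^*]$. Apply Theorem 2.3 with $n_*=n_1$, $G_1=F_2^*-F_1^*$ and $G_2=0$. q.e.d.

We can now prove (0.2).

**Theorem 2.5** *Assume (C) and $M\ge\max n_*$, and let the waveforms be as in Section 1. Let $\tilde p,\tilde q\in L^2(\mu\times dS\times dt)$ be any recorded signals, and put*

$$e^2=\int d\mu\int_{\partial B}\int\Big(|\tilde p-p|^2+|\tilde q-q\cdot x|^2\Big)dt\,dS,
\qquad F=\int\tilde p\,\tilde q\,dt .$$

*Then every local minimizer $(n,v)$ of $J[\,\cdot\,;F]$ on $\mathcal A$ satisfies*

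$$\mathcal E[n,v]\le C\,(e+\lambda^2+\eta),$$

*where $C$ depends only on $n_*$ and $M$. The same holds for waves of a single frequency $\omega$ and unit mean power, with time averages in place of time integrals and $\lambda^2=(1+\omega^2)^{-1}$.*

*Proof.* Write $\tilde p=p+p'$ and $\tilde q=q\cdot x+q'$. Then $F=F^*+G_1+G_2$, where

$$G_1=(F^{\rm true}-F^*)+\int\big(p'\,q\cdot x+p\,q'\big)dt,\qquad G_2=\int p'q'\,dt .$$

By Theorem 1.2, the norms of $p$ and $q$ in $L^2(dt)$ are bounded uniformly in $(\theta,x)$, and $|F^{\rm true}-F^*|\le C\lambda^2$. So the $L^2$ norm of $G_1$, and hence $\|G_1\|_{-1/2}$, is at most $C(\lambda^2+e)$. Moreover $\|G_2\|_1\le e^2/2$.

By Theorem 2.1 the pair $(n,v)$ is a global minimizer, so Theorem 2.3 applies with $\delta=0$. At a single frequency $F^{\rm true}=F^\omega$, and the argument is unchanged. q.e.d.

*Remark.* The program also retrieves the phase. For noise-free data at one frequency and uniform $\mu$, the travel times are recovered in mean square with error $O(\omega^{-2})$, up to one additive constant for each direction. The error in the phase $\omega\tau_\theta$ is then $O(\omega^{-1})$, a vanishing fraction of a cycle.

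*Remark.* The flux does not change if both components at a receiver are shifted by the same time. Arbitrary clock errors, different for each receiver and each wave, therefore have no effect on the estimate. Time shifts are the source of the irregularity of least squares found by Symes [1993].

Theorem 2.5 allows the worst noise of a given size. The weak norm in Theorem 2.3 gives much more for incoherent noise. Partition $\partial B$ into detector cells $P_j$ of diameter at most $h\le1/4$, taking them to be arcs when $d=2$.

**Corollary 2.6** *Let $\mu$ be finitely supported. Suppose that on each cell $P_j$ the datum $F_\theta$ is the mean of $F^{\rm true}_\theta$ over $P_j$, plus a random error $\epsilon_{\theta j}$. Suppose that the errors have mean zero and variance at most $\sigma^2$, and are uncorrelated in $j$ for each $\theta$. Then*

$$\Big(\mathbb E\,\|n[F]-n_*\|_{L^2(B)}^2\Big)^{1/2}\le C\Big(\lambda^2+\eta+h+\sigma\sqrt{h\log(1/h)}\Big).$$

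*The logarithm may be omitted when $d\ge3$.*

*Proof.* Since $F^*$ is smooth, the cell means of $F^{\rm true}$ differ from $F^*$ by at most $C(\lambda^2+h)$. The random part $\epsilon$ satisfies

$$\mathbb E\|\epsilon\|_{-1/2}^2\le\sigma^2\sum_j\|1_{P_j}\|^2_{H^{-1/2}(\partial B)} .$$

For $d\ge3$, the embedding $H^{1/2}(\partial B)\subset L^{2(d-1)/(d-2)}(\partial B)$ gives by duality

$$\|1_P\|_{H^{-1/2}}^2\le C|P|^{d/(d-1)}\le Ch|P| .$$

For $d=2$, the $k$th Fourier coefficient of $1_P$ is at most $C\min(|P|,1/|k|)$. So

$$\|1_P\|^2_{H^{-1/2}}\le C|P|^2\log(1/|P|)\le C|P|\,h\log(1/h).$$

Sum over the cells, and apply Theorem 2.3 with $G_2=0$. q.e.d.

If the pressure and velocity sensors carry independent errors of mean zero, then the resulting flux error also has mean zero. No noise power has to be estimated and subtracted.

We turn to computation. Take a shape-regular triangulation, of mesh size $\ell$, of a polyhedron that contains $\bar B$ and lies in a fixed compact subset of $B_R$. Let $\mathcal A_\ell$ consist of the pairs in which $n$ is piecewise constant, each $v_\theta$ is continuous and piecewise linear with mean zero on $B$, and $|\nabla v_\theta|\le n\le M$ on every simplex.

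For finitely supported $\mu$, minimizing $J$ over $\mathcal A_\ell$ is a finite convex program. It has a smooth objective and one second-order cone constraint for each simplex and direction. Newton-type interior point methods apply to it (Nesterov and Nemirovskii [1994]).

**Corollary 2.7** *In the setting of Theorem 2.5, suppose that $M>\max n_*$ and that $\ell$ is sufficiently small. Then every minimizer of $J[\,\cdot\,;F]$ over $\mathcal A_\ell$ satisfies*

$$\mathcal E[n,v]\le C\big(e+\lambda^2+\eta+\sqrt\ell\,\big).$$

*Here $C$ depends also on the shape-regularity constant, and neither $C$ nor the bound on $\ell$ depends on the frequency.*

*Proof.* Restricted to $B$, the elements of $\mathcal A_\ell$ belong to $\mathcal A$. Let $v'_\theta$ be the nodal interpolant of $\tau_\theta$, minus its mean over $B$. On each simplex let $n'$ be the maximum of $n_*$ plus $C\ell$. For suitable $C$ and small $\ell$, the pair $(n',v')$ lies in $\mathcal A_\ell$, and

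$$|n'-n_*|+|v'-\tau^\circ|\le C\ell\qquad\text{on }\bar B .$$

Since $\|F\|_1\le C(1+e^2)$, the discrete minimum is at most $J[n_*,\tau^\circ;F]+C\ell(1+e^2)$. Apply Theorem 2.3 with $\delta^2=C\ell(1+e^2)$, and with $G_1,G_2$ as in the proof of Theorem 2.5. q.e.d.

Finally we drop (C). Later arrivals then act as coherent noise, like the second plane wave that displaces the minimizer in the experiments of Symes [1993]. We bound their effect on ray-theoretic data.

Let the medium be nontrapping and let $\mu$ be uniform. For $|y|<1$, let $x_-(\theta,y)$ and $x_+(\theta,y)$ be the points where the ray enters and leaves $B$. The ray-theoretic data term is now

$$L(v)=\int_Sd\theta\int_{|y|<1}\big(v_\theta(x_+)-v_\theta(x_-)\big)\,dy .$$

Under (C) this equals $\langle F^*,v\rangle$. The ray arrives at $x_+$ at the time

$$T(\theta,y)=\theta\cdot x_-+\int_{X\in B}n_*^2(X)\,ds .$$

Let $t_\theta(x)$ be the first arrival time at $x$. That is, $t_\theta(x)+1$ is the distance from the plane $\{\theta\cdot x=-1\}$ to $x$ in the metric $n_*|dx|$. The total delay of the energy behind the first arrival is

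$$D=\int_Sd\theta\int_{|y|<1}\big(T(\theta,y)-t_\theta(x_+)\big)\,dy\ \ge0 .$$

**Theorem 2.8** *Let the medium be nontrapping, let $\mu$ be uniform, and let $M\ge\max n_*$. If $(n,v)$ minimizes $\frac1d\int_Bn^d-L(v)$ over $\mathcal A$, then*

$$\int_Bn_*^{d-2}\,(n-n_*)^2\,dx\le\frac{d}{d-1}\,D .$$

*Proof.* We first show that every $(n,v)\in\mathcal A$ satisfies

$$L(v)\le\int_Bn\,n_*^{d-1}\,dx .$$

Suppose that $n$ is continuous and the $v_\theta$ are $C^1$ on $\bar B$. Then $v_\theta(x_+)-v_\theta(x_-)\le\int n\,n_*\,ds$ along each ray, and Lemma 1.1(a) gives the inequality. In general, mollify $n$ and $v_\theta$ at scale $\epsilon$ and evaluate them at $(1-\epsilon)x$. This preserves $|\nabla v_\theta|\le n$. As $\epsilon\to0$, the travel times converge uniformly and the slowness converges in $L^1$, so the inequality persists.

Next, $|\nabla t_\theta|\le n_*$, and $L$ is unaffected by additive constants. So $(n_*,t)$, with means subtracted, is a competitor. Since $t_\theta(x_-)\le\theta\cdot x_-$, Lemma 1.1(a) with $f=n_*^2$ gives

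$$L(t)\ge\int_Bn_*^d\,dx-D .$$

Comparing the minimizer with this competitor,

$$\int_B\Big(\frac{n^d}{d}-n\,n_*^{d-1}+\frac{d-1}{d}\,n_*^d\Big)dx\le D .$$

For $r\ge0$,

$$r^d-dr+d-1=(r-1)^2\sum_{k=0}^{d-2}(d-1-k)\,r^k\ge(d-1)(r-1)^2 .$$

Taking $r=n/n_*$ completes the proof. q.e.d.

Thus the bias in the ray-theoretic problem is small when the later arrivals carry little energy or follow the first arrival closely. We do not know whether the flux determines the medium exactly once caustics are present.
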